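# Uniqueness and Computability of GNAR Models with Wasserstein Distance Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent network autoregressive model builds its connection weights from the Wasserstein distances between its own stationary marginal distributions. A process satisfying this implicit definition is known to exist under a condition on the innovation variances. We ask whether the parameters determine that process, and whether it can be simulated. For every choice of first-order coefficients with $|\alpha|+|\beta|<1$ and $\beta\neq0$, and every exponent $\lambda>0$, we construct connected networks of bounded degree with Gaussian innovations on which the model has exponentially many stationary laws. On such networks it is PPAD-hard to find even an approximate solution, and no efficient simulator exists unless all of PPAD can be solved in randomised polynomial time. Conversely, if two neighbouring innovation variances differ sufficiently, the law is unique and a simple iteration finds it. We determine the required difference up to constant factors, independently of the network.

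*Keywords:* network time series; Wasserstein distance; multiple equilibria; PPAD.

## 1. Introduction

Network autoregressions describe a high-dimensional time series with few coefficients by letting each component respond to a weighted average of its neighbours' past values [7, 12]. The GNARID model of Liu, Nason, Das and Grebby [9] makes the weights proportional to $d_{n,m}^{-\lambda}$, where $d_{n,m}$ is a distance and $\lambda$ is estimated. When no natural distance is available, they derive $d_{n,m}$ from the Wasserstein distance between the stationary distributions of nodes $n$ and $m$. This is the version they fit to the Brumadinho ground displacement data.

In this version the weights determine the stationary law, and the law determines the weights. Appendix F of [9] proves by Brouwer's theorem that at least one such process exists, and shows that least squares is consistent once a process has been fixed. It does not address whether there is only one, or how to find it. Both points matter for a simulation study or a parametric bootstrap, which start from parameter values.

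We show that the answers depend on the largest difference $\eta$ between the innovation variances of neighbouring nodes. For the first-order model, with variances in $[1,2]$, the critical order of $\eta$ is
$$\min\{1,\ \lambda|\beta|(|\alpha|+|\beta|)\}.$$
Above a constant multiple of this level the process is unique and easy to compute. At a smaller constant multiple there can be exponentially many processes, and finding any one is PPAD-hard. The class PPAD [10] contains the computation of Nash equilibria as a complete problem [3], and is widely believed not to admit polynomial-time algorithms.

The closest hardness results concern other self-consistent systems. Finding a stationary distribution of a Markov chain whose kernel depends on its own law is PPAD-complete [11, Theorem 4.9]. A transition from contraction to PPAD-completeness for performative prediction is established in [1]. Algorithms under structural conditions such as monotonicity are studied in [5]. In the two hardness results, the reduction designs the feedback mechanism. Here the weight function and all autoregressive parameters are fixed in advance, and only an undirected graph and a covariance matrix may be chosen. Our reduction starts from the Pure-Circuit problem of [4].

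### 1.1 Notation

For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum, and for a vector it is the largest absolute entry. A prime on a matrix denotes its transpose. We write $\operatorname{avg}$ for an unweighted average and put $\operatorname{sat}(x)=\max\{-1,\min(1,x)\}$. All proofs are in the appendix.

## 2. GNARID with Wasserstein Distances

Let $\mathcal G$ be an undirected graph on $N$ nodes, and let $\mathcal N^{(r)}(n)$ be the set of nodes at graph distance $r$ from $n$. The GNARID$(p,[s_1,\dots,s_p],\lambda)$ recursion is
$$\mathbf X_t=\sum_{j=1}^p\Big(\alpha_jI+\sum_{r=1}^{s_j}\beta_{j,r}W^{(r)}\Big)\mathbf X_{t-j}+\epsilon_t. \tag{2.1}$$
Row $n$ of $W^{(r)}$ is the probability vector on $\mathcal N^{(r)}(n)$ proportional to $d_{n,m}^{-\lambda}$, or zero if that set is empty. Put
$$b=\sum_{j,r}|\beta_{j,r}|,\qquad \gamma=b+\sum_j|\alpha_j|.$$

**Assumption 1.** We have $b>0$, $\gamma<1$ and $\lambda>0$. The innovations are i.i.d. $N(0,\Sigma)$ with $\Sigma$ positive definite.

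If $b=0$ or $\lambda=0$, the distances have no effect on the process, so these cases are trivial.

Let $\mathcal E$ be the set of pairs $(n,m)$ with $m\in\mathcal N^{(r)}(n)$ for some $r\le\max_js_j$. For distances $D\in[1,2]^{\mathcal E}$, let $S(D)$ be the vector of stationary standard deviations of (2.1). The 1-Wasserstein distance between $N(0,\sigma_n^2)$ and $N(0,\sigma_m^2)$ is $\sqrt{2/\pi}\,|\sigma_n-\sigma_m|$. The distances of [9, Section 3.4] are therefore $D(\sigma)=(d_{n,m})$, where
$$d_{n,m}=1+\frac{|\sigma_n-\sigma_m|}{M(\sigma)},\qquad M(\sigma)=\max_{(k,l)\in\mathcal E}|\sigma_k-\sigma_l|. \tag{2.2}$$

**Definition 2.1.** For $M(\sigma)>0$, put $\Phi(\sigma)=S\{D(\sigma)\}$. We call $\sigma$ a *solution* if $\Phi(\sigma)=\sigma$, and a *$\nu$-solution* if $\|\Phi(\sigma)-\sigma\|_\infty\le\nu$.

Solutions correspond one-to-one to stationary laws of the model. Assumption F.1 of [9], which guarantees a solution, requires $\Sigma_{nn}<(1-\gamma^2)\Sigma_{mm}$ for some $(n,m)\in\mathcal E$. It does not guarantee uniqueness, even with three nodes and independent innovations.

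**Proposition 2.1.** *On the path $1$–$2$–$3$, take order $(1,[1])$, $\alpha_1=0$, $\beta_{1,1}=0.6$ and $\Sigma=\operatorname{diag}(1,46,100)$. For every $\lambda\ge10$ there are at least three solutions. The weight $w_{2,3}$ is below $0.5$ in one of them and above $0.9$ in another.*

The same parameters thus allow either neighbour to receive most of the central node's weight. For comparison, the fit reported in [9] has $\hat\lambda=12.4$ and network coefficients summing to $0.62$.

## 3. Uniqueness of the Stationary Law

Rescaling $\Sigma$ does not change the weights. We consider innovation variances of comparable size and fix their scale.

**Assumption 2.** We have $1\le\Sigma_{nn}\le2$ for every $n$.

Define the *contrast*
$$\eta=\max_{(n,m)\in\mathcal E}|\Sigma_{nn}-\Sigma_{mm}|\in[0,1],$$
and put $\bar\sigma^2=2/(1-\gamma^2)$ and $q=2b\gamma\bar\sigma^2/(1-\gamma)$. The first step bounds the effect of the weights on the variances.

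**Lemma 3.1.** *Under Assumptions 1 and 2, consider (2.1) with two families of non-negative matrices $W^{(r)},\tilde W^{(r)}$ whose row sums are at most one. The stationary standard deviations lie in $[1,\bar\sigma]$ and satisfy*
$$|\sigma_n^2-\tilde\sigma_n^2|\le q\max_r\|W^{(r)}-\tilde W^{(r)}\|_\infty .$$

A large contrast keeps $M(\sigma)$ away from zero, which limits the reverse effect of the variances on the weights.

**Proposition 3.1.** *Under Assumptions 1 and 2, suppose that*
$$\eta\ge\frac{8(1+3\lambda)\,b\gamma}{(1-\gamma)^{5/2}}. \tag{3.1}$$
*Then there is exactly one solution. From any $D_0\in[1,2]^{\mathcal E}$, the iteration $D_{k+1}=D\{S(D_k)\}$ approaches its distances $D_\infty$ with $\|\log D_k-\log D_\infty\|_\infty\le2^{-k}\log 2$.*

Each step solves one Lyapunov equation, and the rate does not depend on $N$ or $\mathcal G$. Assumption F.1 forces $\eta>\gamma^2$ in this setting, so when $b$ is small relative to $\gamma$ the proposition also gives new cases of existence.

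## 4. Multiplicity and Computational Hardness

From now on the order is $(1,[1])$, with coefficients $\alpha$ and $\beta$, so that $b=|\beta|$ and $\gamma=|\alpha|+|\beta|$. Our main result covers every parameter value allowed by Assumption 1.

**Proposition 4.1.** *Let $\gamma_0<1$ and $\lambda_0>0$. There is $c=c(\gamma_0,\lambda_0)>0$ with the following property. For every fixed $(\alpha,\beta,\lambda)$ with $\beta\ne0$, $\gamma\le\gamma_0$ and $\lambda\ge\lambda_0$, there are constants $C',\nu>0$ and a family $\mathcal F$ of pairs $(\mathcal G,\Sigma)$ such that:*

1. *Each $\mathcal G$ is connected and bipartite, with degrees at most $C'$. Each $\Sigma$ is rational, satisfies Assumption 2, has eigenvalues in $[1/4,C']$, and has at most $C'$ non-zero entries per row.*
2. *Every member has at least one solution, and has contrast $\eta\ge c\min(1,\lambda b\gamma)$.*
3. *For infinitely many $N$, some member with $N$ nodes has at least $2^{N/C'}$ solutions.*
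4. *Finding a $\nu$-solution of a given member is PPAD-hard.*

Combining Propositions 3.1 and 4.1 locates the threshold.

**Corollary 4.1.** *Let $\eta^*$ be the supremum of the contrast over all pairs $(\mathcal G,\Sigma)$ that satisfy Assumption 2 and have more than one solution. Then*
$$\eta^*=\Theta\{\min(1,\lambda b\gamma)\},$$
*uniformly over $\beta\ne0$, $\gamma\le\gamma_0$ and $\lambda\ge\lambda_0$.*

One might hope to simulate the process without first solving for its weights. Call a randomised algorithm a *simulator* if, given $(\mathcal G,\Sigma)\in\mathcal F$ and $T$, its output can be coupled with a path $\mathbf X_1,\dots,\mathbf X_T$ so that all entries agree to within $\nu$ with probability at least $2/3$. The path may be drawn from any solution, including a randomly selected one.

**Corollary 4.2.** *If a polynomial-time simulator exists, even just for $T=\lceil C''\log N\rceil$ with a suitable constant $C''$, then every problem in PPAD can be solved in randomised polynomial time.*

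The proof shows that $O(\log N)$ observations determine the standard deviations to any fixed accuracy. A short data set therefore reveals quantities that are intractable to compute from the true parameters.

**Remark.** Assumption F.1 does not remove these difficulties. It can be enforced by adding an isolated edge with independent innovations whose variances are very small and suitably unequal, at the cost of Assumption 2. By (5.7) below, this edge never attains the maximum in (2.2), so the solutions on the original nodes are unchanged.

## 5. Construction of the Networks

### 5.1 Circuits

A Pure-Circuit instance consists of variables and gates. Each gate involves three distinct variables, and each variable is the output of exactly one gate. A satisfying assignment gives the variables values in $\{0,1,\bot\}$ subject to two rules.

- A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and is $0$ if either input is $1$.
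- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

The interaction graph has an arc from each input of a gate to each of its outputs. Finding a satisfying assignment is PPAD-complete, even when total degrees are at most four [4, Theorem 2.1 and Remark 2]. Choose one variable in each component, and feed consecutive choices into new NOR gates with new outputs. We may thus assume that the graph is connected, with total degrees at most six.

Let $R$ be a large integer. Replace each arc by a directed path, called a *wire*, with $8R$ arcs for a PURIFY gate and $8R+4$ arcs for a NOR gate. Call the vertices of the resulting graph *units*. The *phase* of a unit is its position along its wire modulo four, so that variables have phase zero. Unit $i$ has $k_i\in\{1,2\}$ predecessors $j$, written $j\to i$.

Put $\omega_i=-1$ in phase three and $\omega_i=1$ otherwise. Put $\theta_i=-1$ at outputs of NOR gates. At the first interior units of the two wires of a PURIFY gate, put $\theta_i=1/2$ and $\theta_i=-1/2$ respectively. Elsewhere put $\theta_i=0$. For a vector $\xi$ with entries in $[-1,1]$, define
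$$\pi_i(\xi)=\theta_i+\omega_i\sum_{j\to i}\xi_j .$$
Call $\xi$ *admissible* if $\xi_i=\operatorname{sign}\pi_i(\xi)$ whenever $|\pi_i(\xi)|\ge1/4$. This encoding of gates by thresholds follows the reductions to two-action games in [4].

**Lemma 5.1.** *(a) Let $\xi$ be admissible and $\|\hat\xi-\xi\|_\infty\le1/8$. Give variable $v$ the value $1$ if $\hat\xi_v\ge7/8$, the value $0$ if $\hat\xi_v\le-7/8$, and $\bot$ otherwise. This assignment is satisfying.*

*(b) A satisfying assignment with values in $\{0,1\}$, recoded as $\{-1,1\}$, extends to a sign vector $\xi^\circ$ with $\xi_i^\circ\pi_i(\xi^\circ)\ge1/2$ at every unit.*

### 5.2 The Graph and the Innovations

Consider a node whose standard deviation lies between those of two groups of neighbours, and suppose the upper group loads more heavily on a shared factor. An increase in the node's variance moves weight to that group, which increases the variance further. We tune this feedback to have gain one, so that a small external signal pushes the node to one end of the interval. Signals travel in one direction because a node's successors have exactly the mean loading of its neighbourhood. Moving weight to or from them has no first-order effect.

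We may assume $\alpha\ge0$ and $\beta>0$. Indeed, changing both signs leaves the stationary covariance unchanged. On a bipartite graph, let $V$ be the diagonal matrix with entries $\pm1$ on the two sides. Then $VWV=-W$, so $(\alpha,\beta,\Sigma)$ and $(\alpha,-\beta,V\Sigma V)$ have the same map $S$.

We choose constants in the order $B$ (large), $K$ (a large integer), $\rho$ (small), $\zeta_0$ (small). Each depends only on $\gamma_0,\lambda_0$ and the earlier choices. We choose $R$ last, and it may also depend on $(\alpha,\beta,\lambda)$. Constants in $O(\cdot)$ depend only on $\gamma_0,\lambda_0$, while $O_B(\cdot)$ and $C_B$ may also depend on $B$. A term $o(1)$ vanishes as $R\to\infty$, uniformly over circuits, nodes and distances.

Put
$$\kappa=\frac{\beta\gamma}{1-\alpha\gamma},\qquad \sigma_0^2=\frac1{1-\gamma^2}+\frac1{2(1-\alpha^2)},\qquad \zeta=\zeta_0\min\Big(1,\frac1{\lambda\kappa}\Big),\qquad \mu=\frac{\zeta\kappa}{\sigma_0},$$
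and $\nu=\rho^2\mu$. Then $\beta\gamma\le\kappa\le\gamma^2$, $\mu\le\zeta$ and $\lambda\mu\le\zeta_0$.

For each unit $i$, create five groups of nodes: $P_i$ of size $R$, $Q_i^\pm$ of size $KR$ each, and $Z_i^\pm$ of size $R^2$ each. Place complete bipartite graphs between $P_i$ and each $Q_i^\pm$, between $Q_i^\pm$ and $Z_i^\pm$ of the same sign, and between $P_j$ and $P_i$ whenever $j\to i$. This defines $\mathcal G$.

Let $P=\bigcup_iP_i$, and let $\bar W$ be the matrix of uniform neighbour weights. Put $\delta_i=1/\{2K+\deg(i)\}$, where $\deg(i)\le6$ is the total degree of unit $i$. Define the following quantities by phase.

| Phase of $i$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $f_n$ for $n\in P_i$ | $B$ | $B$ | $0$ | $0$ |
| $g_i$ | $B$ | $0$ | $0$ | $B$ |
| $\chi_i$ | $-1$ | $1$ | $1$ | $-1$ |
| $\ell_i$ | $0$ | $5$ | $10$ | $15$ |

If $i\to j$, then $f=g_i$ on $P_j$. If $j\to i$, then $f=g_i+B\chi_i$ on $P_j$ and $\operatorname{sign}(\ell_i-\ell_j)=\chi_i\omega_i$. Define $J_i^\pm$ and $h_i$ by
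$$J_i^++J_i^-=-B\delta_ik_i\chi_i,\qquad J_i^+-J_i^-=1+B\delta_ik_i\omega_i, \tag{5.1}$$
$$h_i=B\delta_i\Big\{\theta_i+\chi_i\sum_{j\to i}(|\ell_i-\ell_j|-1)\Big\}. \tag{5.2}$$
On $Q_i^\pm\cup Z_i^\pm$, set $f=g_i+J_i^\pm/(K\delta_i)$. For large $B$ and $K$ we have $\|f\|_\infty\le2B$ and $|h_i|\le1$. The first equation in (5.1) gives
$$(\bar Wf)_n=g_i\qquad(n\in P_i). \tag{5.3}$$

Define target standard deviations by
$$\sigma_n^*=\begin{cases}\sigma_0+\rho\mu(\ell_i+h_i),&n\in P_i,\\ \sigma_0+\rho\mu(\ell_i\pm1),&n\in Q_i^\pm,\\ \sigma_0+\lambda\mu,&n\in Z_i^\pm.\end{cases}$$

Give the circuit variables orthonormal vectors $\mathbf e_v$. If a unit lies a fraction $s$ of the way along a wire from $v$ to $v'$, give all its nodes the vector $\phi_n=\cos(\pi s/2)\mathbf e_v+\sin(\pi s/2)\mathbf e_{v'}$. Adjacent nodes then satisfy $\|\phi_n-\phi_m\|_2\le1/R$.

Finally, put $a=(1-\alpha\gamma)(I-\kappa\bar W)f$ and
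$$\Sigma_{nm}=(1+\zeta a_n)(1+\zeta a_m)\langle\phi_n,\phi_m\rangle+\tau_n\mathbf 1_{n=m}, \tag{5.4}$$
where $\tau_n$ is determined by
$$\frac1{1-\gamma^2}+2\zeta f_n+\frac{\zeta^2a_n^2+\tau_n}{1-\alpha^2}=(\sigma_n^*)^2. \tag{5.5}$$
It follows that $\tau_n=1/2+O(B\zeta_0)$ and $\Sigma_{nn}=3/2+O(B\zeta_0)$.

For fixed $R$, the rows of $\Sigma$ have boundedly many non-zero entries, drawn from a finite list that does not depend on the circuit. We round these to rationals, keeping symmetry, with error at most $1/R$ in spectral norm. This changes each stationary variance by at most $1/\{R(1-\gamma^2)\}=o(1)$.

### 5.3 Behaviour of the Fixed-point Map

The next lemma holds for all distances. It reduces the variance calculation to a linear averaging equation of the type introduced by Friedkin and Johnsen [6], whose analogues with state-dependent weights are studied in [2].

**Lemma 5.2.** *Let $D\in[1,2]^{\mathcal E}$ have weight matrix $W$, and let $y$ solve*
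$$y=\kappa Wy+(W-\bar W)f. \tag{5.6}$$
*Then $\|y\|_\infty=O(B)$. Outside $P$, the entries of $y$ and of $(W-\bar W)f$ are $o(1)$. Moreover,*
$$|S_n(D)-\sigma_n^*-\mu y_n|\le\nu\quad(n\in P),\qquad |S_n(D)-\sigma_n^*|\le\nu\quad(n\notin P).$$

Call $\sigma$ *anchored* if $|\sigma_n-\sigma_n^*|\le2\nu$ outside $P$. Every $S(D)$ and every $\nu$-solution is anchored. An edge between $Q_i^-$ and $Z_i^-$ in phase zero shows that anchored vectors satisfy
$$M(\sigma)\ge\lambda\mu+\rho\mu-4\nu\ge\lambda\mu. \tag{5.7}$$

We use the coordinates
$$u_n=\frac{\sigma_n-\sigma_0}{\rho\mu},\qquad x_n=u_n-\ell_i\quad(n\in P_i),\qquad \xi_i=\operatorname*{avg}_{n\in P_i}\operatorname{sat}(x_n),$$
and write $x_n^{\rm new}$ for the $x$-coordinates of $\Phi(\sigma)$. The reduction must account for every solution, so we first exclude solutions far from the targets.

**Lemma 5.3.** *There is $U_B\ge17$, depending only on $B,\gamma_0,\lambda_0$, such that every $\nu$-solution satisfies $|u_n|\le U_B$ on $P$.*

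**Lemma 5.4.** *Let $\sigma$ be anchored, with $|u_m|\le U_B$ on $P$. Then, for $n\in P_i$,*
$$|x_n^{\rm new}-\operatorname{sat}(x_n)|\le\frac1{2B}. \tag{5.8}$$
*If also $|x_m|\le1+1/B$ throughout $P$, then*
$$|x_n^{\rm new}-\operatorname{sat}(x_n)-B\delta_i\pi_i(\xi)|\le\frac{B\delta_i}{16}. \tag{5.9}$$

## 6. Conclusion and Future Research

The parameters of a GNARID model with Wasserstein distances need not determine its law, and in the worst case no law they admit can be simulated efficiently unless PPAD is tractable. A contrast of order $\lambda b\gamma$ removes both problems, and this order cannot be reduced. The consistency theorem of [9] is unaffected, since it concerns one fixed solution. A bootstrap can also be run with the distances held at their estimates, although the resulting process need not satisfy (2.2).

Several questions remain. We have located the threshold only up to constants, and (3.1) is informative only for weak coupling. Our hard networks have very large bounded degrees and correlated innovations. Independent innovations already allow several solutions, but we do not know whether they allow hardness. Nor do our results decide whether the particular Brumadinho fit has a unique solution.

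## Appendix A. Proofs

**Proof of Proposition 2.1.** Only $w=w_{2,3}$ can vary. Substituting the equations of the two end nodes gives
$$X_{t,2}=0.36X_{t-2,2}+0.6\{(1-w)\epsilon_{t-1,1}+w\epsilon_{t-1,3}\}+\epsilon_{t,2}.$$
Hence
$$\sigma_2^2=\frac{46+0.36\{(1-w)^2+100w^2\}}{0.8704},\qquad \sigma_1^2=1+0.36\sigma_2^2,\qquad \sigma_3^2=100+0.36\sigma_2^2.$$
Since $\sigma_3>\sigma_1$, we always have $M>0$. The implied weight $\varphi(w)=\{1+(d_{2,3}/d_{2,1})^\lambda\}^{-1}$ is continuous and takes values in $(0,1)$. Its fixed points correspond to solutions.

At $w=0.5$ we have $\sigma=(4.877,7.956,11.081)$ to three decimals. Thus $d_{2,1}<d_{2,3}$ and $\varphi(0.5)<0.5$.

At $w=0.9$ we have $\sigma=(5.665,9.293,11.449)$. Thus $d_{2,1}=2$, $d_{2,3}<1.6$ and $\varphi(0.9)>(1+0.8^{10})^{-1}>0.9$.

Each of $(0,0.5)$, $(0.5,0.9)$ and $(0.9,1)$ therefore contains a fixed point. ∎

**Proof of Lemma 3.1.** Write $X_{t,n}=Y_n+\epsilon_{t,n}$, where $Y_n$ is the conditional mean. Then $\sigma_n^2=\|Y_n\|_{L^2}^2+\Sigma_{nn}$ and $\|Y_n\|_{L^2}\le\gamma\max_m\sigma_m$. This gives $1\le\sigma_n\le\bar\sigma$.

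Drive both processes with the same innovations. Put $\Delta=\max_r\|W^{(r)}-\tilde W^{(r)}\|_\infty$ and
$$e=\max_n\|X_{t,n}-\tilde X_{t,n}\|_{L^2}=\max_n\|Y_n-\tilde Y_n\|_{L^2}.$$
Subtracting the recursions gives $e\le\gamma e+b\bar\sigma\Delta$. Therefore
$$|\sigma_n^2-\tilde\sigma_n^2|=\big|\|Y_n\|_{L^2}^2-\|\tilde Y_n\|_{L^2}^2\big|\le2\gamma\bar\sigma e\le q\Delta.\qquad∎$$

**Proof of Proposition 3.1.** With all weights zero, the variances are $c_\alpha\Sigma_{nn}$ for a common $c_\alpha\ge1$. Lemma 3.1 gives $|S_n(D)^2-c_\alpha\Sigma_{nn}|\le q$ for every $D$. Condition (3.1) implies $\eta\ge q(2+4\lambda\bar\sigma)$, so
$$M\{S(D)\}\ge\frac{\eta-2q}{2\bar\sigma}\ge2\lambda q>0.$$

Let $e=\|\log D-\log\tilde D\|_\infty$. For weights $w_m\propto\exp(-L_m)$, the derivative in a direction $z$ has $\ell^1$ norm
$$\sum_mw_m\Big|z_m-\sum_lw_lz_l\Big|\le\Big(\sum_mw_mz_m^2\Big)^{1/2}\le\|z\|_\infty.$$
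The weight matrices therefore differ by at most $\lambda e$. Lemma 3.1 then gives $\|S(D)-S(\tilde D)\|_\infty\le q\lambda e/2$.

Consequently the numerator and denominator in (2.2) each change by at most $q\lambda e$. For $x\ge0$, the gradient of $(x,M)\mapsto\log(1+x/M)$ has $\ell^1$ norm exactly $1/M$. The updated log-distances thus differ by at most $q\lambda e/(2\lambda q)=e/2$. Banach's theorem on $[0,\log2]^{\mathcal E}$ completes the proof. ∎

**Proof of Lemma 5.1.** (a) If the first interior unit of a wire equals $\pm1$, admissibility determines all later interior units. A PURIFY wire contains $2R$ units of phase three and preserves the sign. A NOR wire contains $2R+1$ and reverses it.

A variable assigned $0$ or $1$ has $|\xi_v|\ge3/4$, with the corresponding sign. Since $|\theta_i|\le1/2$ at first interior units, each of its outgoing wires starts with that sign. Conversely, a variable with $\xi_v=\pm1$ is assigned the corresponding bit.

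At a NOR output, two inputs assigned $0$ give $\pi_i=1$, while any input assigned $1$ gives $\pi_i\le-1$. At a PURIFY gate, an input bit is copied to both outputs. For an arbitrary input $v$, either $\xi_v+1/2\ge1/2$ or $\xi_v-1/2\le-1/2$, so at least one output is a bit.

(b) Propagate the signs along the wires. The same calculations give $\xi_i^\circ\pi_i(\xi^\circ)\ge1/2$ at every unit. ∎

**Proof of Lemma 5.2.** Equation (5.6) gives $\|y\|_\infty\le4B/(1-\kappa)=O(B)$. Every weight in a row is at most $2^\lambda$ divided by the degree of that node, and all degrees are at least $R$.

Let $H$ be one of the sets $Q_i^\pm\cup Z_i^\pm$. Under either $W$ or $\bar W$, a node in $H$ puts weight at most $2^\lambda/R$ outside $H$. Since $f$ is constant on $H$, we have $(W-\bar W)f=o(1)$ there. Then (5.6) gives $\max_H|y|\le\kappa\max_H|y|+o(1)$, so $y=o(1)$ on $H$.

Put $A=\alpha I+\beta W$. This matrix is non-negative with row sums $\gamma$, and
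$$S_n(D)^2=\sum_{k\ge0}\{A^k\Sigma(A^k)'\}_{nn}.$$
The $k$th term involves only nodes $l,m$ within distance $k$ of $n$. For these, $0\le1-\langle\phi_l,\phi_m\rangle\le2k^2/R^2$. Replacing the inner products in (5.4) by one therefore costs $o(1)$, and
$$S_n(D)^2=\sum_k\{\gamma^k+\zeta(A^ka)_n\}^2+\sum_k\sum_m\{(A^k)_{nm}\}^2\tau_m+o(1). \tag{A.1}$$

The matrix $A^k-\alpha^kI$ is non-negative, with row sums $\gamma^k-\alpha^k\le k\beta\gamma^{k-1}$. Its entries are at most $2^\lambda\gamma^k/R$, because every entry of $W^j$, $j\ge1$, is at most the largest entry of $W$. Hence the second sum in (A.1) is $\tau_n/(1-\alpha^2)+o(1)$, and
$$\Big|\sum_k(A^ka)_n^2-\frac{a_n^2}{1-\alpha^2}\Big|\le\|a\|_\infty^2\sum_{k\ge1}2k\beta\gamma^{2k-1}=O(B^2\kappa).$$

For the cross term, $I-\gamma A=(1-\alpha\gamma)(I-\kappa W)$ gives
$$\sum_k\gamma^kA^ka=(I-\kappa W)^{-1}(I-\kappa\bar W)f=f+\kappa y.$$
Using (5.5) and $\zeta\kappa=\sigma_0\mu$, we obtain
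$$S_n(D)^2-(\sigma_n^*)^2=2\sigma_0\mu y_n+O(B^2\zeta\mu)+o(1).$$

Divide by $S_n(D)+\sigma_n^*\ge1$. Outside $P$ the result is $O(B^2\zeta\mu)+o(1)$. On $P$ it is $O(B\mu)$, so the divisor equals $2\sigma_0+O(B\mu)$. Since $\mu\le\zeta$, it follows that
$$S_n(D)-\sigma_n^*=\mu y_n+O(B^2\zeta\mu)+o(1).$$
Choosing $\zeta_0$ small and then $R$ large makes the errors at most $\rho^2\mu=\nu$. ∎

**Proof of Lemma 5.3.** Let $\sigma$ be a $\nu$-solution and put $U=\max_P|u_n|$. Apply Lemma 5.2 with $D=D(\sigma)$. On $P_i$ we have $|u_n-\ell_i-h_i-y_n/\rho|\le2\rho$, and hence
$$U\le17+\|y\|_\infty/\rho. \tag{A.2}$$
In particular, $\rho U=O(B)$. On the groups $Q_i^\pm$, anchoring gives $|u_m|\le17$.

Fix $n\in P$. Its weights are proportional to $\exp(-L_m)$, where
$$L_m=\lambda\log\Big(1+\frac{|\sigma_n-\sigma_m|}{M}\Big)-\lambda\log\Big(1+\frac{|\sigma_n-\sigma_0|}{M}\Big).$$
By (5.7), $|L_m|\le\lambda|\sigma_m-\sigma_0|/M\le\rho|u_m|=O(B)$. At most a fraction $3/K$ of the neighbours of $n$ lie in $P$. Thus
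$$\sum_m|W_{nm}-\bar W_{nm}|\le\frac{2\operatorname{avg}_m|e^{-L_m}-1|}{\operatorname{avg}_me^{-L_m}}\le C_B\operatorname{avg}_m|L_m|\le C_B\rho(17+3U/K).$$

Outside $P$, the entries of $(W-\bar W)f$ are $o(1)$. Equation (5.6) therefore gives $\|y\|_\infty\le C_B\rho(1+U/K)$, after enlarging $C_B$. By (A.2) and a further enlargement, $U\le C_B(1+U/K)$. Taking $K\ge2C_B$ proves the claim with $U_B=\max(17,2C_B)$. ∎

**Proof of Lemma 5.4.** On edges not meeting a group $Z_i^\pm$, we have $|\sigma_n-\sigma_m|\le2U_B\rho\mu$. On the other edges this difference is $\lambda\mu+O(\rho\mu)$. Since $\lambda\ge\lambda_0$, it follows from (5.7) that $M=\lambda\mu\{1+O_B(\rho)\}$. Hence, for $n\in P_i$ and any neighbour $m$,
$$\lambda\log d_{n,m}=\rho|u_n-u_m|+O_B(\rho^2).$$

Expanding the normalised weights and using (5.3),
$$\{(W-\bar W)f\}_n=-\rho\operatorname{avg}_m\{|u_n-u_m|(f_m-g_i)\}+O_B(\rho^2).$$
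Successors contribute zero to this average, and $u_m=\ell_i\pm1+O(\rho)$ on $Q_i^\pm$. The expression therefore equals $\rho G_n+O_B(\rho^2)$, where
$$G_n=-J_i^+|x_n-1|-J_i^-|x_n+1|-B\delta_i\chi_i\sum_{j\to i}\operatorname*{avg}_{m\in P_j}|u_n-u_m|. \tag{A.3}$$

By (5.1), $J_i^\pm=\pm1/2+O(B/K)$. Since $(|x+1|-|x-1|)/2=\operatorname{sat}(x)$,
$$G_n=\operatorname{sat}(x_n)+O_B(1/K). \tag{A.4}$$
For large $K$ and small $\rho$ we obtain $\|(W-\bar W)f\|_\infty\le3\rho$. Thus $\|y\|_\infty=O(\rho)$, with a constant independent of $B$.

For small $\rho$ the weights of $n$ are within a factor two of uniform, so its total weight on $P$ is $O(1/K)$. Elsewhere $y=o(1)$. Hence $(Wy)_n=O(\rho/K)$. Take $\rho$ small enough that all $O_B(\rho)$ terms are at most $1/K$. Then (5.6) and Lemma 5.2 give
$$x_n^{\rm new}=h_i+G_n+O(1/K), \tag{A.5}$$
again with a constant independent of $B$. As $h_i=O(B/K)$, equations (A.4) and (A.5) prove (5.8) for large $K$.

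Now suppose that $|x_m|\le1+1/B$ on $P$, and put $z_m=x_m-\operatorname{sat}(x_m)$, so that $|z_m|\le1/B$. We have the exact identities
$$|x_n\mp1|=1\mp\operatorname{sat}(x_n)+|z_n|,$$
$$|u_n-u_m|=|\ell_i-\ell_j|+\chi_i\omega_i(x_n-x_m)\qquad(m\in P_j,\ j\to i).$$
Substituting them into (A.3), and using (5.1) and (5.2), yields
$$h_i+G_n=\operatorname{sat}(x_n)+B\delta_i\Big\{\pi_i(\xi)+k_i(\chi_i|z_n|-\omega_iz_n)+\omega_i\sum_{j\to i}\operatorname*{avg}_{m\in P_j}z_m\Big\}.$$
The terms after $\pi_i(\xi)$ total at most $6/B$ in absolute value. By (A.5), the left side of (5.9) is at most $6\delta_i+O(1/K)=O(\delta_i)$. This constant does not depend on $B$, so a sufficiently large initial choice of $B$ proves (5.9). ∎

**Proof of Proposition 4.1.** Let $\mathcal F$ consist of the pairs constructed in Section 5.

*Part 1.* The graph is connected, and its degrees are bounded in terms of $K$ and $R$. For a bipartition, place $P_i$ and $Z_i^\pm$ according to the parity of the phase, and place $Q_i^\pm$ on the other side. The first term of (5.4) is a Gram matrix, so $\Sigma\succeq I/4$, also after rounding. Its diagonal lies in $[1,2]$ and its rows have boundedly many non-zero entries, which bounds its largest eigenvalue.

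*Part 2.* The anchored vectors with $0\le\sigma_n\le\bar\sigma$ on $P$ form a compact convex set. By Lemmas 3.1 and 5.2 and inequality (5.7), $\Phi$ maps this set continuously into itself. Brouwer's theorem gives a solution.

For the contrast, take a unit $i$ of phase zero. The values of $a$ on $Q_i^-$ and $Z_i^-$ differ by $o(1)$, and those of $f$ agree. By (5.4) and (5.5), the innovation variances on these groups differ by
$$(1-\alpha^2)\{(\sigma_0+\lambda\mu)^2-(\sigma_0-\rho\mu)^2\}+o(1)\ \ge\ 2(1-\alpha^2)\zeta_0\min(1,\lambda\kappa)+o(1).$$
Since $\kappa\ge b\gamma$, we may take $c=(1-\gamma_0^2)\zeta_0$.

*Part 3.* Let $\xi^\circ$ be as in Lemma 5.1(b). Consider the box of anchored vectors satisfying
$$1\le\xi_i^\circ x_n\le1+1/B\qquad(n\in P_i).$$
Throughout this box, $\xi=\xi^\circ$ and $|u_n|\le17$ on $P$. Inequality (5.9) gives $\xi_i^\circ x_n^{\rm new}>1$, and (5.8) gives $\xi_i^\circ x_n^{\rm new}\le1+1/(2B)$. Thus $\Phi$ preserves the box, which contains a solution by Brouwer's theorem. Distinct assignments give disjoint boxes.

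Take two PURIFY gates, one with input $v_1$ and outputs $v_2,v_3$, the other with input $v_2$ and outputs $v_1,v_4$. Both the all-zero and the all-one assignment satisfy them. Connecting $k$ copies as in Section 5.1 gives $2^k$ Boolean satisfying assignments, on a network with at most $C'k$ nodes.

*Part 4.* Let $\sigma$ be a $\nu$-solution. Then $|x_n^{\rm new}-x_n|\le\rho$, and we may assume $\rho\le\min\{1/(2B),B\delta_i/16\}$ for every $i$. Lemma 5.3 and (5.8) give $|x_n|\le1+1/B$ on $P$. Hence (5.9) applies, and
$$|x_n-\operatorname{sat}(x_n)-B\delta_i\pi_i(\xi)|\le B\delta_i/8\qquad(n\in P_i).$$
If $|\pi_i(\xi)|\ge1/4$, then $x_n-\operatorname{sat}(x_n)$ is non-zero and has the sign of $\pi_i(\xi)$. Therefore $\operatorname{sat}(x_n)=\operatorname{sign}\pi_i(\xi)$ for every $n\in P_i$, and $\xi$ is admissible.

Using fixed rational approximations to $\sigma_0$ and $\rho\mu$, we can compute $\xi$ from $\sigma$ to within $1/8$. Lemma 5.1(a) then gives a satisfying assignment. The network has size linear in the circuit and is constructed in polynomial time, which completes the reduction. ∎

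**Proof of Corollary 4.1.** Proposition 3.1 and $\eta\le1$ give the upper bound, since $1+3\lambda\le(3+1/\lambda_0)\lambda$. Parts 2 and 3 of Proposition 4.1 give the lower bound. ∎

**Proof of Corollary 4.2.** Condition on the selected solution $\sigma$, and put $\hat\sigma_n^2=T^{-1}\sum_tX_{t,n}^2$. The lag-$k$ autocovariance of each node is at most $\gamma^k\bar\sigma^2$ in absolute value. The covariance matrix of $(X_{t,n})_{t\le T}$ therefore has eigenvalues at most $L=2/(1-\gamma)^2$.

For independent standard normal variables $Y_j$ and non-negative weights $c_j$, Lemma 1 of [8] gives
$$\Pr\Big\{\Big|\sum_jc_j(Y_j^2-1)\Big|>2\|c\|_2\sqrt s+2\|c\|_\infty s\Big\}\le2e^{-s}.$$
Apply this with $c_j\le L/T$ and $s=\log(20N)$. For $T=\lceil C''\log N\rceil$ and sufficiently large $C''$, a union bound gives $\|\hat\sigma-\sigma\|_\infty\le\rho\mu/16$ with probability at least $9/10$.

Changing every observation by at most $\nu\le\rho\mu/16$ changes each $\hat\sigma_n$ by at most $\nu$. With probability at least $9/10-1/3>1/2$, the simulator's output therefore determines $\sigma$ to within $\rho\mu/16+\nu<\rho\mu/8$, and hence $\xi$ to within $1/8$. The vector $\xi$ is admissible by the proof of part 4, so Lemma 5.1(a) gives a satisfying assignment. Assignments can be checked in polynomial time, and repetition solves Pure-Circuit with arbitrarily high probability. ∎
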